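# A SHORT PROOF OF THE LAW OF THE ITERATED LOGARITHM FOR THE WEIGHTED MULTIVARIATE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Einmahl's law of the iterated logarithm for the weighted empirical process of i.i.d. uniform vectors in $[0,1]^d$, over orthants of volume at least $cn^{-1}\log\log n$, is given a short and self-contained proof. One argument covers all $d$, all $c>0$ and all weight exponents $\nu\in[0,\frac12]$, including Alexander's case $\nu=\frac12$. The main tool is Doob's inequality, applied once in each of $d+1$ variables.

**Keywords:** law of the iterated logarithm, reverse martingales, weighted empirical processes.

## 1. Introduction and main results

Fix $d\in\mathbb N$ and consider i.i.d. observations $X_i=(X_{i1},\dots,X_{id})$, $i\in\mathbb N$, from the uniform law on $[0,1]^d$. Vectors are ordered coordinatewise, and $|t|=t_1\cdots t_d$. Put

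$$F_n(t)=n^{-1}\#\{i\le n: X_i\le t\},\qquad t\in[0,1]^d. \tag{1.1}$$

Given $\nu\in[0,\frac12]$ and $c>0$, write $L_n=\log\log n$ and $a_n=cL_n/n$. The subject of this note is the almost sure upper limit of

$$S_n=\sup_{a_n\le|t|\le1}\frac{n^\nu\,\big|F_n(t)-|t|\big|}{L_n^\nu\,|t|^{1-\nu}}. \tag{1.2}$$

In dimension one this limit was found by Csáki (1977) for $\nu=\frac12$ and by Wellner (1978) for $\nu=0$. Alexander (1984, 1987) obtained it for $\nu=\frac12$ in every dimension, within a general theory of processes indexed by sets. Einmahl (1987a) completed the picture. Suprema over shrinking regions are studied in Einmahl and Mason (1988), and bounds for general function classes in Giné and Koltchinskii (2006).

To state the result, let

$$h(x)=(1+x)\log(1+x)-x,\qquad x\ge0, \tag{1.3}$$

and for $u>0$ let $\beta_u>1$ be the solution of $h(\beta_u-1)=1/u$.

**Theorem** (Einmahl, 1987a). *For all $d\in\mathbb N$, $\nu\in[0,\frac12]$ and $c\in(0,\infty)$,*

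$$\limsup_{n\to\infty}S_n=\max(K_1,K_2)\quad\text{a.s.}, \tag{1.4}$$

*where $K_1=c^\nu(\beta_{c/d}-1)$, and $K_2$ equals $(2(d+1))^{1/2}$ if $\nu=\frac12$ and $0$ otherwise.*

The one-sided ratio law of the same paper comes with the proof.

**Corollary.** *For all $d\in\mathbb N$ and $c\in(0,\infty)$,*

$$\limsup_{n\to\infty}\ \sup_{a_n\le|t|\le1}F_n(t)/|t|=\beta_{c/d}\quad\text{a.s.} \tag{1.5}$$

Einmahl proves the Theorem for $\nu<\frac12$ and quotes Alexander for $\nu=\frac12$. His upper bound combines four tools: an exponential inequality for the unweighted process, a weighted version of it, a maximal inequality in $n$, and the law of the iterated logarithm of Kiefer (1961). The first and third are proved in Einmahl (1987b). His lower bound adapts arguments of Kiefer (1972).

None of these results is used here. The ratio $F_n(t)/|t|$ is a reverse martingale in each of the variables $n,t_1,\dots,t_d$. This gives a single bound, Inequality 2.1, which is uniform in $n$ and $t$ at once and replaces all four tools. For the lower bound, one family of disjoint rectangles and one binomial estimate produce both $K_1$ and $K_2$. Apart from elementary probability, we need only Doob's $L^2$ inequality and Stirling's bound.

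**Remarks.** The ingredients have the following sources. For $d=1$ and fixed $n$, Inequality 2.1 and its martingale proof go back to Wellner (1978); see Reeve (2024) for a recent use of this idea. Reversing the sample size is classical, and was used for multivariate empirical distribution functions by Sen (1973). Iterating Doob's inequality is the device of Cairoli (1970). Geometric blocks and disjoint rectangles appear in the lower bounds of Kiefer (1972) and Einmahl (1987a). The negative correlation we use is the two-cell case of Mallows (1968). The final inclusion–exclusion step is familiar from work on the Brownian sheet, e.g. Orey and Pruitt (1973). The contribution of this note is the way these ideas are combined.

## 2. Inequalities

This section contains an upper and a lower estimate with the same exponent. For $t\in(0,1]^d$ set

$$R_n(t)=\frac{F_n(t)}{|t|}-1=\frac1n\sum_{i=1}^n\prod_{j=1}^d\frac{1\{X_{ij}\le t_j\}}{t_j}-1. \tag{2.1}$$

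**Inequality 2.1.** *For $n\in\mathbb N$, $t\in(0,1]^d$ and $x>0$,*

$$P\Big(\sup_{m\ge n}\ \sup_{s\in(0,1]^d,\ s\ge t}|R_m(s)|\ge x\Big)\le 2\cdot4^{d+1}\exp\big(-n|t|\,h(x)\big). \tag{2.2}$$

**Proof.** Fix a coordinate $j$. For $v\in(0,1]$, let $\mathcal G_v$ be generated by the variables $\max(X_{ij},v)$ and $X_{ij'}$, for $i\in\mathbb N$ and $j'\ne j$. These $\sigma$-fields decrease in $v$. Given $\mathcal G_v$, the variable $X_{ij}$ is known if it exceeds $v$, and is uniform on $[0,v]$ otherwise. Hence

$$E\big(u^{-1}1\{X_{ij}\le u\}\mid\mathcal G_v\big)=v^{-1}1\{X_{ij}\le v\},\qquad 0<u\le v.$$

By (2.1), $R_m(s)$ is therefore a reverse martingale in $s_j$. Being a sample mean, it is also a reverse martingale in $m$, by symmetry, for the $\sigma$-fields generated by the functions $F_m,F_{m+1},\dots$. For each of the $d+1$ variables, the filtration does not depend on the values of the other $d$.

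Let $\theta\in\mathbb R$, and let $(m,s)$ range over a finite product set $\Gamma=\Gamma_0\times\dots\times\Gamma_d$ with least element $(n,t)$. Convex functions of martingales are submartingales, and so are maxima of submartingales with a common filtration. Thus the maximum of $\exp(\theta R_m(s)/2)$ over any $d$ of the variables is a nonnegative reverse submartingale in the remaining one.

Doob's inequality says that $E\max_u M_u^2\le4EM_{u_0}^2$ for a nonnegative reverse submartingale $M$ with finite index set and least index $u_0$. So replacing one factor $\Gamma_j$ by its least element reduces $E\max_\Gamma\exp(\theta R_m(s))$ by a factor of at most $4$. Do this for all $d+1$ factors. Then let $\Gamma_0$ increase to $\{n,n+1,\dots\}$, and each other $\Gamma_j$ to a dense subset of $[t_j,1]$ containing $1$. Since $R_m$ is continuous from above, monotone convergence gives

$$E\sup_{m\ge n,\ s\ge t}e^{\theta R_m(s)}\le4^{d+1}Ee^{\theta R_n(t)}. \tag{2.3}$$

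Put $\mu=n|t|$ and $\alpha=\log(1+x)$. Then $\mu R_n(t)$ is a binomial variable minus its mean $\mu$, so

$$Ee^{\pm\alpha\mu R_n(t)}\le\exp\big(\mu(e^{\pm\alpha}-1\mp\alpha)\big)\le\exp\big(\mu(e^\alpha-1-\alpha)\big).$$

Apply Markov's inequality and (2.3) with $\theta=\pm\alpha\mu$. As $e^\alpha-1-\alpha-\alpha x=-h(x)$, this proves (2.2). $\square$

The second estimate is a routine consequence of Stirling's bound $i!\le e\,i^{1/2}(i/e)^i$, $i\ge1$.

**Inequality 2.2.** *Let $Y$ be binomial with $m$ trials and mean $\mu>0$. Let $x>0$, $0<\delta<1$ and $y=\mu(1+x)$. If $4y^2\le m$ and $2y^{1/2}\le\delta\mu x$, then*

$$P\big(Y-\mu\ge(1-\delta)\mu x\big)\ge\tfrac15\exp(-\mu h(x)). \tag{2.4}$$

**Proof.** We have $y-2y^{1/2}\ge\mu+(1-\delta)\mu x>0$. In particular $y>4$, so $[y-2y^{1/2},y]$ contains at least $y^{1/2}$ integers. Let $i$ be one of them and put $p=\mu/m$. Then

$$m(m-1)\cdots(m-i+1)\ge m^i(1-i^2/m)\ge\tfrac34m^i,$$

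$$(1-p)^{m-i}\ge e^{-\mu}(1-p^2)^m\ge e^{-\mu}(1-\mu^2/m)\ge\tfrac34e^{-\mu},$$

where we used $e^p\ge1+p$. Since $\mu\le i\le y$ and $h$ increases,

$$P(Y=i)\ge\frac9{16}\,\frac{\mu^ie^{-\mu}}{i!}\ge\frac{9}{16e\,i^{1/2}}\,e^{-\mu h(i/\mu-1)}\ge\frac{e^{-\mu h(x)}}{5y^{1/2}}.$$

Summing over $i$ gives (2.4). $\square$

## 3. Proofs of the main results

**Proof of the Theorem.** Throughout, $n$ and $k$ are large. With $\sigma_n(t)=n|t|/L_n$ we have

$$S_n=\sup\{\sigma_n(t)^\nu|R_n(t)|:\ \sigma_n(t)\ge c\}. \tag{3.1}$$

For $\lambda,\sigma>0$ define

$$I_\lambda(\sigma)=\sigma h(\lambda\sigma^{-\nu})=\lambda^2\sigma^{1-2\nu}\int_0^1\frac{1-u}{1+u\lambda\sigma^{-\nu}}\,du, \tag{3.2}$$

where the second form is Taylor's formula. This function is strictly increasing in $\lambda$, and continuous and increasing in $\sigma$. Moreover,

$$I_{K_1}(c)=d,\qquad \lim_{\sigma\to\infty}I_\lambda(\sigma)=\begin{cases}\infty,&\nu<\frac12,\\ \lambda^2/2,&\nu=\frac12.\end{cases} \tag{3.3}$$

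*The upper bound.* Let $\lambda>\max(K_1,K_2)$. By (3.3) there are $\varepsilon>0$ and $0<c_0<c<c_1$ with

$$I_\lambda(c_0)\ge d+\varepsilon,\qquad I_\lambda(c_1)\ge d+1+\varepsilon.$$

Take $q>1$ with $q^{d+1}\le c/c_0$ and put $n_k=\lceil q^k\rceil$. Let $G_k$ consist of the points $t=(q^{-l_1},\dots,q^{-l_d})$, with integers $l_j\ge0$, for which $\sigma_{n_k}(t)\ge c_0$. Every $l_j$ is then $O(k)$, so $G_k$ has $O(k^d)$ points. Only $O(k^{d-1})$ of them satisfy $\sigma_{n_k}(t)\le c_1$, because this confines $l_1+\dots+l_d$ to an interval of fixed length.

For $t\in G_k$ and $\sigma=\sigma_{n_k}(t)$, consider the event

$$B_k(t)=\Big\{\sup_{n\ge n_k}\ \sup_{s\ge t}|R_n(s)|\ge\lambda\sigma^{-\nu}\Big\}.$$

Inequality 2.1 gives $P(B_k(t))\le2\cdot4^{d+1}(\log n_k)^{-I_\lambda(\sigma)}$. Therefore

$$\sum_{t\in G_k}P(B_k(t))=O\big(k^{d-1}k^{-d-\varepsilon}+k^dk^{-d-1-\varepsilon}\big)=O(k^{-1-\varepsilon}). \tag{3.4}$$

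By the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

Now let $\sigma_n(s)\ge c$. Choose $k$ with $q^k\le n<q^{k+1}$, and round each $s_j$ down to an integer power $t_j$ of $q$. Then $n\ge n_k$, $s\ge t$ and $\sigma_n(s)\le q^{d+1}\sigma_{n_k}(t)$, so $t\in G_k$. If $B_k(t)$ does not occur, it follows that $\sigma_n(s)^\nu|R_n(s)|\le q^{(d+1)\nu}\lambda$. Hence $\limsup S_n\le q^{(d+1)\nu}\lambda$ a.s. Let $q\downarrow1$, and then $\lambda\downarrow\max(K_1,K_2)$.

*The lower bound.* We show that $\limsup S_n\ge\lambda$ a.s. in each of two cases:

(a) $\nu\in[0,\frac12]$, $\lambda=K_1$, and we put $r=d$;

(b) $\nu=\frac12$, $\lambda=K_2$, and we put $r=d+1$.

Now let $q\ge2$ be an integer, $n_k=q^k$ and $\kappa=(1-1/q)^{d+1}$. Let $T_k$ be the set of points

$$t=\big(a_{n_k}q^{l_1+\dots+l_d},\ q^{-l_2},\dots,q^{-l_d}\big) \tag{3.5}$$

with integers $0\le l_j\le k/(3d)$, where $l_1=0$ in case (a) and $l_1\ge d+1$ in case (b). Since $t_1\le a_{n_k}n_k^{1/3}\le1$, these points lie in $(0,1]^d$. For $t\in T_k$ write $\sigma=\sigma_{n_k}(t)=cq^{l_1}$. By (3.3) and the monotonicity of $I_\lambda$, in both cases

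$$\#T_k\ge\big(k/(4d)\big)^{r-1},\qquad c\le\sigma\le cn_k^{1/3},\qquad I_\lambda(\sigma)\le r. \tag{3.6}$$

The rectangles $Q(t)=\prod_j(t_j/q,t_j]$, $t\in T_k$, are disjoint, because two distinct points of $T_k$ differ in some coordinate by a factor of at least $q$. The count

$$Y_k(t)=\#\{n_{k-1}<i\le n_k:\ X_i\in Q(t)\}$$

is binomial with $m=n_k-n_{k-1}$ trials and mean $\mu=\kappa n_k|t|=\kappa\sigma L_{n_k}$. Put $x=\lambda\sigma^{-\nu}$ and

$$A_k(t)=\{Y_k(t)-\mu\ge(1-1/q)\mu x\}.$$

We apply Inequality 2.2 with $\delta=1/q$. Its hypotheses hold for large $k$, uniformly in $t\in T_k$. Indeed, $x\le\lambda c^{-\nu}$, so $y=\mu(1+x)=O(n_k^{1/3}L_{n_k})$, while

$$\frac{(\mu x)^2}{y}=\frac{\mu x^2}{1+x}\ge\frac{\kappa\lambda^2c^{1-2\nu}}{1+\lambda c^{-\nu}}\,L_{n_k}\to\infty.$$

Since $\mu h(x)=\kappa L_{n_k}I_\lambda(\sigma)\le rL_{n_k}$, we obtain $P(A_k(t))\ge\frac15(k\log q)^{-r}$. With (3.6) this gives

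$$\sum_k\sum_{t\in T_k}P(A_k(t))=\infty. \tag{3.7}$$

No two of these events are positively correlated. For different $k$ they are independent. For distinct $t,t'\in T_k$, given $Y_k(t)=i$, the count $Y_k(t')$ is binomial with $m-i$ trials and a success probability not depending on $i$. So $P(A_k(t')\mid Y_k(t))$ is a nonincreasing function of $Y_k(t)$. The indicator of $A_k(t)$ is a nondecreasing function of $Y_k(t)$, and hence the covariance is at most $0$.

We can therefore use the argument of Erdős and Rényi (1959). If $Z$ counts how many events of a finite subfamily occur, then $\operatorname{Var}Z\le EZ$, and so $P(Z\le EZ/2)\le4/EZ$. By (3.7), $EZ$ can be made arbitrarily large. Thus, almost surely, for infinitely many $k$ some $A_k(t)$ with $t\in T_k$ occurs. Consider such a pair $k,t$.

In case (a) we have $|t|=a_{n_k}$ and $x=\beta_{c/d}-1$. As $n_kF_{n_k}(t)\ge Y_k(t)$,

$$F_{n_k}(t)/|t|\ge\kappa\big(1+(1-1/q)(\beta_{c/d}-1)\big).$$

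Letting $q\to\infty$ yields

$$\limsup_{n\to\infty}\ \sup_{|t|=a_n}F_n(t)/|t|\ge\beta_{c/d}\quad\text{a.s.} \tag{3.8}$$

By (3.1), this implies $\limsup S_n\ge K_1$ a.s.

In case (b) we use inclusion–exclusion over the $2^{d+1}$ corners $(n',t')$ of the box $(n_{k-1},n_k]\times Q(t)$:

$$Y_k(t)-\mu=\sum_{(n',t')}(-1)^w\,n'|t'|\,R_{n'}(t'). \tag{3.9}$$

Here $w$ is the number of coordinates in which $(n',t')$ differs from $(n_k,t)$. We have $n'|t'|=q^{-w}n_k|t|$ and $\sigma_{n'}(t')\ge q^{-w}\sigma\ge c$, the last step because $l_1\ge d+1$. So by (3.1) the corresponding term of (3.9) is at most $q^{-w/2}n_k|t|\sigma^{-1/2}S_{n'}$ in absolute value. On $A_k(t)$, the left side of (3.9) is at least $(1-1/q)\kappa\lambda\,n_k|t|\sigma^{-1/2}$. Hence

$$(1-1/q)\kappa\lambda\le(1+q^{-1/2})^{d+1}\max(S_{n_{k-1}},S_{n_k}).$$

Almost surely this holds for infinitely many $k$. Letting $q\to\infty$ gives $\limsup S_n\ge K_2$ a.s. $\square$

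**Proof of the Corollary.** The upper bound is the Theorem with $\nu=0$, and the lower bound is (3.8). $\square$
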